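\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{\bf The Oracle Complexity of Min-Max Optimization\\ with a Greedy Max-Player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keswani, Mangoubi, Sachdeva and Vishnoi proved that an approximate local equilibrium of a bounded, smooth, nonconvex-nonconcave function can be found with a polynomial, dimension-independent number of oracle calls. We determine the optimal number of calls, up to logarithmic factors, in all parameters at once. Let $b$ bound the function, let $L$ be its smoothness, let $\eps,\delta,\omega$ be the accuracy parameters, and put $K=bL/\eps^2$ and $N=b/\delta$. We give an algorithm whose max-player only ascends and which uses $\tilde O(KN/\omega)$ exact evaluations or $\tilde O(KN^2(\sqrt K+N)/\omega)$ stochastic evaluations. Both bounds are optimal, already in dimension two, among randomized algorithms whose output can be reached by legal moves of the two players. Without this requirement the optimal bounds are $\tilde\Theta(K+N/\omega)$ and $\tilde\Theta(K^{3/2}+N^3/\omega)$. This settles the question of Keswani et al.\ of whether the cost can be linear in $b$ and $L$.
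\end{abstract}

\section{Introduction}

We study the problem
\[
\min_{x\in\R^d}\max_{y\in\R^d}f(x,y),\qquad f=\frac1m\sum_{i=1}^m f_i,
\]
where each $f_i$ is bounded by $b$ and has $L$-Lipschitz gradient. No convexity or concavity is assumed. Global solutions are then out of reach, and local min-max points need not exist.

Building on \cite{MV}, Keswani, Mangoubi, Sachdeva and Vishnoi \cite{KMSV} proposed a solution concept which avoids both obstacles. The max-player may follow any path along which $f$ grows at rate at least $\eps$, and the min-player draws its moves from a proposal distribution $Q$. At an $(\eps,\delta,\omega,Q)$-equilibrium the max-player cannot move, and a proposal gains more than $\delta$ against the max-player's best reply with probability at most $\omega$. The main theorem of \cite{KMSV} finds an $(\eps^\star,\delta,\omega,Q)$-equilibrium, for some $\eps^\star\in[\eps/2,\eps]$, with $\mathrm{poly}(b,L,1/\eps,1/\delta,1/\omega)$ oracle calls. Its authors doubted that their bound was tight, and asked whether the dependence on $b$ and $L$ can be made linear. We know of no later improvement and of no lower bound for this problem.

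\paragraph{Our contributions.}
Throughout the paper,
\[
K=\frac{bL}{\eps^2},\qquad N=\frac b\delta .
\]
Call a point \emph{attainable} if the players can get there from the initial point, the min-player by proposals and the max-player by greedy ascent. The algorithm of \cite{KMSV} returns such a point. We give a faster algorithm with the same guarantees (Theorem~\ref{thm:main}), and prove that no randomized algorithm improves on it by more than logarithmic factors (Theorem~\ref{thm:lower}). We also determine the complexity when attainability is not required (Theorem~\ref{thm:free}). Table~\ref{tbl} lists the results.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Exact or minibatch calls & Evaluations of components $f_i$\\
\midrule
Bound proved in \cite{KMSV} & $KN^2/\omega^2$ & no better than $K^2N^4/\omega^4$\\
Attainable equilibrium (this paper) & $KN/\omega$ & $KN^2(\sqrt K+N)/\omega$\\
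Any equilibrium (this paper) & $K+N/\omega$ & $K^{3/2}+N^3/\omega$\\
\bottomrule
\end{tabular}
\caption{Oracle complexity, ignoring logarithmic factors. Each entry in the last two rows is both an upper and a lower bound. The first row is obtained from the parameter settings in \cite[Section 6]{KMSV}.}
\label{tbl}
\end{table}

For example, let $b=L=1$ and $\eps=\delta=\omega$. The count announced in \cite{KMSV} is then $\tilde O(\eps^{-10})$.\footnote{The announced count is $\tilde O(b^3L^3/(\delta^3\omega^3\eps^4))$. Read as a number of component evaluations, it cannot hold for all $b$, since Theorem~\ref{thm:lower} forces a factor $b^4$ up to logarithms. For this reason Table~\ref{tbl} uses the bound given by the proof in \cite{KMSV}.} Our algorithm uses $\tilde O(\eps^{-4})$ minibatch calls, or $\tilde O(\eps^{-6})$ component evaluations.

\paragraph{Discussion of equilibrium.}
As noted in \cite{MV}, the first-order equilibrium admits points at which \emph{both} players are at a local minimum. The last row of Table~\ref{tbl} is achieved by looking for such a point, with the max-player descending. This solves the problem of \cite{KMSV} as formally posed, with a number of exact or minibatch calls linear in $b$ and $L$, but it does not model an adversary. Attainability removes this shortcut. Once it is required, that number is still linear in $L$ but is necessarily quadratic in $b$.

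\paragraph{Discussion of assumptions.}
Our assumptions on $f$ and $Q$ are those of \cite{KMSV}. The upper bounds in the first column use only the independent minibatch oracles of that paper. Those in the second column evaluate a sampled component at two points. The lower bounds are worst-case over $m$ and $Q$, but they hold for a distribution $Q$ which is fully known to the algorithm.

\section{Related Work}

\paragraph{Greedy max-players.}
Mangoubi and Vishnoi \cite{MV} introduced greedy paths and gave a second-order algorithm whose cost is polynomial in $d$. From \cite{MV,KMSV} we take the accept/reject scheme, the use of one computed path as a lower bound on the best reply, and the idea of letting the gradient threshold grow during the run. Our new algorithmic ingredient is to make this threshold a function of the current loss.

\paragraph{Other solution concepts.}
Constrained first-order stationary points of min-max problems require exponentially many queries \cite{DSZ}, even under product constraints \cite{BCCH}. Hu and Simchi-Levi \cite{HS} prove convergence to calm local minimax points under existence and nondegeneracy assumptions. These results do not bound the complexity of the equilibrium studied here.

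\paragraph{Stochastic minimization.}
We use the recursive gradient estimator of SARAH \cite{SARAH} and SPIDER \cite{SPIDER}, with normalized steps as in the latter. We output a random iterate, as in \cite{GL}.

\paragraph{Lower bounds.}
Our main construction hides a short dip in a long slope, as in the one-dimensional lower bounds of \cite{CBS}. It arranges many such slopes into a random tree; searching a random tree for a good path was studied in a different model in \cite{KP,Pem}. The construction in Appendix~\ref{app:chain} adapts the chain of Carmon, Duchi, Hinder and Sidford \cite{CDHS}, and places the noise on its first undiscovered link as in Arjevani et al.\ \cite{ACD}. For individually smooth components, Peng, Tang and Jia \cite{PTJ} recently proved the optimality of SPIDER by a technique they call dense weak hiding, and our weakly biased signs are in the same spirit. These last three papers bound the initial optimality gap. We need hardness against randomized algorithms with every component bounded on all of $\R^d$, so we build a periodic chain. Periodicity serves a similar purpose in two dimensions in \cite{HZ}.

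\section{Theoretical Results}

\subsection{Framework and Equilibrium}

We assume $|f_i|\le b$ and $\|\nabla f_i(x,y)-\nabla f_i(x',y')\|\le L\|x-x'\|+L\|y-y'\|$ for all $i$. We also assume $0<\omega\le1$ and, increasing $b$ if necessary, $K,N\ge2$. A gradient step in $y$ of size $1/L$ raises $f_i$ by at least $\|\nabla_yf_i\|^2/(2L)$, so
\begin{equation}\label{eq:lip}
\|\nabla_yf_i\|\le2\sqrt{bL}.
\end{equation}
The next two definitions are from \cite{KMSV}.

\begin{definition}
Let $\theta>0$. A continuous path $\gamma$, differentiable at all but finitely many times, is \emph{$\theta$-increasing} for $f(x,\cdot)$ if $\|\gamma'(t)\|\le1$ and $\frac{d}{dt}f(x,\gamma(t))\ge\theta$ wherever it is differentiable. Let $P_\theta(x,y)$ consist of $y$ and the endpoints of such paths starting at $y$. Put $\calL_\theta(x,y)=\sup_{z\in P_\theta(x,y)}f(x,z)$.
\end{definition}

\begin{definition}
A point $(x,y)$ is a \emph{$(\theta,\delta,\omega,Q)$-equilibrium} if $\calL_\theta(x,y)=f(x,y)$ and
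\[
\Pr_{\Delta\sim Q_{x,y}}\big[\calL_\theta(x+\Delta,y)<f(x,y)-\delta\big]\le\omega .
\]
We call a proposal $\Delta$ satisfying the bracketed inequality a \emph{witness}.
\end{definition}

Continuity of the gradient gives two facts.
\begin{itemize}
\item[(F1)] If $\|\nabla_yf(x,y)\|<\theta$, then no nontrivial $\theta$-increasing path contains $y$. In particular $\calL_\theta(x,y)=f(x,y)$.
\item[(F2)] If $\calL_\theta(x,y)=f(x,y)$, then $\|\nabla_yf(x,y)\|\le\theta$.
\end{itemize}

\begin{definition}
A \emph{solution} is an $(\eps^\star,\delta,\omega,Q)$-equilibrium for some $\eps^\star\in[\eps/2,\eps]$. A point is \emph{attainable} if it can be obtained from the initial point $(x_0,y_0)$ by finitely many moves of two kinds: $(x,y)\to(x+\Delta,y)$ with $\Delta$ in the support of $Q_{x,y}$, and $(x,y)\to(x,y')$ with $y'\in P_{\eps/2}(x,y)$.
\end{definition}

By \cite[Proposition 6.6]{KMSV}, the output of the algorithm in that paper is attainable with high probability. Attainability constrains only the output. An algorithm may query any points it likes.

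\paragraph{Oracles.}
An \emph{exact call} returns $f$ and $\nabla f$ at a point. A \emph{minibatch call} returns their averages over a fresh i.i.d.\ batch of components. In the \emph{sampled model}, the algorithm may draw components independently and uniformly, without seeing their indices. An \emph{evaluation} returns the value and gradient of one drawn component at one point.

\subsection{Algorithm}

Define
\[
\lambda=\frac{\eps}{8b},\qquad \theta(v)=\frac{3\eps}4-\lambda v,\qquad R=\Big\lceil\frac{180N}{\omega}\Big\rceil .
\]
Note that $\theta(v)\in[\eps/2,\eps]$ for $|v|\le2b$. Algorithm~\ref{alg:main} keeps a point $(x,y)$ and an estimate $v$ of $f(x,y)$, and maintains $\|\nabla_yf(x,y)\|<\theta(v)$.

\begin{algorithm}[ht]
\caption{Min-max optimization with a loss-dependent threshold}\label{alg:main}
\begin{algorithmic}[1]
\STATE $x\gets x_0$ and $(y,v)\gets\mathsf{Climb}(x_0,y_0,2b)$ (abort if this call rejects)
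\FOR{$t=1,\dots,R$}
\STATE Record $(x^t,y^t,v^t)\gets(x,y,v)$ and draw $\Delta\sim Q_{x,y}$
\IF{$\mathsf{Climb}(x+\Delta,y,v)$ returns a pair $(y',v')$}
\STATE $(x,y,v)\gets(x+\Delta,y',v')$
\ENDIF
\ENDFOR
\STATE \textbf{return} $(x^t,y^t)$ and $\eps^\star=\theta(v^t)$ for a uniformly random $t\in\{1,\dots,R\}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathsf{Climb}(x,z,v)$}\label{alg:climb}
\begin{algorithmic}[1]
\LOOP
\STATE Compute an estimate $\hat f$ of $f(x,z)$ and set $D\gets v-\hat f$
\STATE \textbf{if} $D\le\delta/2$ \textbf{then return} ``reject''
\STATE Set $\eta\gets\lambda D/(4L)$ and compute an estimate $\hat g$ of $\nabla_yf(x,z)$
\STATE \textbf{if} $\|\hat g\|\le\theta(v)+2L\eta$ \textbf{then return} $(z,\hat f)$
\STATE $z\gets z+\eta\,\hat g/\|\hat g\|$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Guarantee and Lower Bounds}

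The notation $\tilde O$ and $\tilde\Omega$ hides powers of $\log(KN/\omega)$. All implied constants are absolute.

\begin{theorem}[\bf Main result]\label{thm:main}
For every $Q$ and every initial point, Algorithm~\ref{alg:main} returns an attainable solution with probability at least $9/10$. It draws $O(N/\omega)$ proposals, and can be implemented with either
\begin{enumerate}
\item[(a)] $O\big(\frac{KN}{\omega}\log N\big)$ exact calls, or as many minibatch calls of size $\tilde O(KN^2)$; or
\item[(b)] $\tilde O\big(\frac{KN^2}{\omega}(\sqrt K+N)\big)$ evaluations in the sampled model.
\end{enumerate}
\end{theorem}

\begin{theorem}[\bf Optimality]\label{thm:lower}
There is a constant $C_0$ such that the following holds for $K,N\ge C_0$, $\omega\le1/4$ and $d=2$. A randomized algorithm that returns an attainable solution with probability at least $9/10$ on every instance needs, in the worst case,
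\[
\Omega\Big(\frac{KN}{\omega\log^2N}\Big)\ \text{exact calls},\qquad\text{or}\qquad
\Omega\Big(\frac{KN^2(\sqrt K+N)}{\omega\log^3N}\Big)\ \text{evaluations in the sampled model}.
\]
This holds even if $Q$ is known to the algorithm.
\end{theorem}

\begin{theorem}[\bf Without attainability]\label{thm:free}
An $(\eps,\delta,\omega,Q)$-equilibrium can be found with probability at least $9/10$ using $O(N/\omega)$ proposals and either $O(K+N/\omega)$ exact or minibatch calls, or $\tilde O(K^{3/2}+N^3/\omega)$ evaluations in the sampled model. Conversely, let $K,N\ge C_0$ and $\omega\le1/4$. A randomized algorithm that finds a solution with probability at least $9/10$ on every instance, in every dimension, needs $\tilde\Omega(K+N/\omega)$ exact calls, or $\tilde\Omega(K^{3/2}+N^3/\omega)$ evaluations in the sampled model.
\end{theorem}

The lower bounds for exact calls use $m=1$, so they also apply to minibatch calls of any size. Theorems~\ref{thm:main} and~\ref{thm:lower} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Theorem~\ref{thm:free} in Appendix~\ref{app}.

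\section{Proof Overview}

\paragraph{The upper bound.}
The same threshold $\theta$ appears in both equilibrium conditions. To reject a proposal we need a path of slope at least $\theta$, and to accept it we need a point of slope below $\theta$. Steps of length $\eta$ resolve slopes only to within $L\eta$, so each acceptance raises the threshold by about $L\eta$. The total rise may not exceed $\eps/2$. In \cite{KMSV} this allowance is split evenly among the iterations, which makes all steps short.

We spend the allowance in proportion to the decrease of the loss. While the max-player is $D$ below the incumbent value, an acceptance would lower the loss by $D$, so steps of length about $\lambda D/L$ are affordable. Each step then removes an $\Omega(1/K)$ fraction of $D$. A proposal is therefore decided in $O(K\log N)$ steps.

\paragraph{The lower bound.}
The hard instance forces every algorithm to manage the same allowance. The loss can be lowered $\Theta(N)$ times. Each time, the players choose among many pairs consisting of a proposal and a place for the max-player to stop. One hidden pair lowers the slope at the stopping place by $\Theta(\eps/N)$, and all the others raise it. Since the slope must end below $\eps$, a constant fraction of the hidden pairs must be found. Smoothness leaves room for about $K$ stopping places per proposal. In the sampled model we use about $1+\sqrt K/N$ wider ones, and testing each takes about $KN^2$ samples.

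\section{Proof of Theorem~\ref{thm:main}}\label{sec:upper}

\paragraph{Setting parameters.}
Let
\[
J=\lceil80K\ln(8N)\rceil+1,\qquad\Lambda=\ln\big(80(R+1)J\big),\qquad p=\lceil\sqrt K N\rceil .
\]
The estimates in Algorithm~\ref{alg:climb} are called \emph{accurate} if $|\hat f-f(x,z)|\le\delta/8$ and $\|\hat g-\nabla_yf(x,z)\|\le L\eta$. We bound the cost of a run in which all estimates are accurate, and abort any run that exceeds this bound.

\subsection{Step 1: Bounding the Number of Oracle Calls}

\begin{proposition}\label{prop:climb}
Suppose $|v|\le2b$ and all estimates in a call $\mathsf{Climb}(x,y,v)$ are accurate. Then:
\begin{enumerate}
\item[(i)] the polygonal path traced by $z$ is $\theta(v)$-increasing;
\item[(ii)] the call has at most $J$ iterations;
\item[(iii)] if it rejects, then $\calL_{\theta(v)}(x,y)\ge v-5\delta/8$;
\item[(iv)] if it returns $(z,v')$, then $v'<v-\delta/2$, $|v'-f(x,z)|\le\delta/8$ and $\|\nabla_yf(x,z)\|<\theta(v')$.
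\end{enumerate}
\end{proposition}

\begin{proof}
At each point of a step, the gradient is within $2L\eta$ of $\hat g$. The derivative in direction $\hat g/\|\hat g\|$ is thus at least $\|\hat g\|-2L\eta>\theta(v)$. This proves (i).

Let $E=v-f(x,z)\le3b$ be the true deficit. In an iteration that does not reject, $D>\delta/2$ and $|E-D|\le\delta/8$, so
\begin{equation}\label{eq:ED}
E>\tfrac38\delta,\qquad\tfrac34D\le E\le\tfrac54D .
\end{equation}
By (i), a step lowers $E$ by at least $\eta\eps/2=D/(64K)\ge E/(80K)$. After $s$ steps we have $E\le3be^{-s/(80K)}$, and (ii) follows from \eqref{eq:ED}.

At a rejection, $f(x,z)\ge\hat f-\delta/8\ge v-5\delta/8$, and $z\in P_{\theta(v)}(x,y)$ by (i). This proves (iii). The first two claims of (iv) are immediate. For the third,
\[
\|\nabla_yf(x,z)\|\le\theta(v)+3L\eta<\theta(v)+\lambda D=\theta(\hat f).\qedhere
\]
\end{proof}

As long as the estimates are accurate, the initial call does not reject, because $D\ge b-\delta/8>\delta/2$. By (iv), every later state satisfies
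\begin{equation}\label{eq:inv}
|v-f(x,y)|\le\delta/8,\qquad|v|\le2b,\qquad\|\nabla_yf(x,y)\|<\theta(v).
\end{equation}

To produce accurate estimates we use Pinelis's inequality \cite[Theorem 3.5]{Pin}. It states that if a Hilbert-space martingale starts at $0$ and has increments of norm at most $c_j$, with $\sum_jc_j^2\le V$, then its norm ever reaches $r$ with probability at most $2e^{-r^2/(2V)}$.

\begin{proposition}\label{prop:vr}
Fix $x$, $z_0$, reals $\bar\eta,\Lambda>0$ and an integer $p\ge1$. Let $z_1,z_2,\dots$ be at most $p$ adaptively chosen points with $\|z_s-z_{s-1}\|\le\frac32\bar\eta$. Let $\hat g_0$ be the mean of $\nabla_yf_i(x,z_0)$ over $\mathfrak b_0=\lceil256\Lambda b/(L\bar\eta^2)\rceil$ fresh components. Let $\hat g_s-\hat g_{s-1}$ be the mean of $\nabla_yf_i(x,z_s)-\nabla_yf_i(x,z_{s-1})$ over $\mathfrak b_1=\lceil144\Lambda p\rceil$ fresh components. Then, with probability at least $1-2e^{-\Lambda}$, we have $\|\hat g_s-\nabla_yf(x,z_s)\|\le L\bar\eta/2$ for all $s$.
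\end{proposition}

\begin{proof}
Reveal the components one at a time. The errors are values of a martingale. By \eqref{eq:lip}, its first $\mathfrak b_0$ increments have norm at most $4\sqrt{bL}/\mathfrak b_0$. There are at most $p\mathfrak b_1$ further increments, each of norm at most $3L\bar\eta/\mathfrak b_1$. Since
\[
\frac{16bL}{\mathfrak b_0}+\frac{9pL^2\bar\eta^2}{\mathfrak b_1}\le\frac{L^2\bar\eta^2}{8\Lambda},
\]
Pinelis's inequality with $r=L\bar\eta/2$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:cost}
Within each of the budgets in Theorem~\ref{thm:main}, the estimates can be computed so that all are accurate with probability at least $19/20$.
\end{lemma}

\begin{proof}
An accurate run has at most $(R+1)J=O(KN\log N/\omega)$ iterations of $\mathsf{Climb}$. This settles the case of exact calls.

In the other cases, let $\hat f$ be the mean of $\lceil128\Lambda N^2\rceil$ fresh values. By Hoeffding's inequality it is inaccurate with probability at most $2e^{-\Lambda}$.

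For gradients, divide each call of $\mathsf{Climb}$ into epochs and apply Proposition~\ref{prop:vr} in each, with $\bar\eta$ equal to the value of $\eta$ in the first iteration of the epoch. A new epoch begins after $p$ iterations, or as soon as $\eta\notin[\bar\eta/2,3\bar\eta/2]$. Within an epoch $L\bar\eta/2\le L\eta$, so the epoch contains an inaccurate gradient with probability at most $2e^{-\Lambda}$. Take a union bound over the first $(R+1)J$ value estimates and the first $(R+1)J$ epochs. The probability of any inaccuracy is at most $4(R+1)Je^{-\Lambda}=1/20$.

Since $D>\delta/2$, we have $\bar\eta>\eps/(64NL)$ and so $\mathfrak b_0=O(\Lambda KN^2)$. If we instead begin a new epoch at every iteration, only fresh minibatches are used. This gives the minibatch statement in (a).

For (b), we count epochs in an accurate call. Let $\bar D,\bar E$ be the values of $D,E$ at the start of an epoch. Since $E$ decreases, $D\le\bar D+\delta/4<\frac32\bar D$, so $\eta$ cannot leave its interval upwards. If it leaves downwards, then \eqref{eq:ED} gives $E\le\frac54D<\frac58\bar D\le\frac56\bar E$. This can happen only $O(\log N)$ times. The call therefore has $O(J/p+\log N)$ epochs, and costs
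\[
O(\Lambda)\Big[JN^2+Jp+\Big(\frac Jp+\log N\Big)KN^2\Big]=\tilde O\big(KN^2+K^{3/2}N\big)
\]
evaluations. Multiplying by $R+1$ proves (b).
\end{proof}

\subsection{Step 2: Proving that the Output is an Attainable Solution}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I_t$ be the indicator that all estimates before round $t$ are accurate and that $(x^t,y^t)$ is not a $(\theta(v^t),\delta,\omega,Q)$-equilibrium. Let $W_t$ be the indicator that $I_t=1$ and the proposal of round $t$ is a witness. If $I_t=1$, then the first equilibrium condition holds by \eqref{eq:inv} and (F1), so the second fails. Hence $\E W_t\ge\omega\,\E I_t$.

Suppose the estimates up to and including round $t$ are accurate and the proposal is rejected. Proposition~\ref{prop:climb}(iii) and \eqref{eq:inv} give
\[
\calL_{\theta(v^t)}(x^t+\Delta,y^t)\ge f(x^t,y^t)-\tfrac34\delta,
\]
so $\Delta$ is not a witness. Thus a round with $W_t=1$ either contains the first inaccurate estimate or ends in an accurate acceptance. Each such acceptance lowers $v\in[-2b,2b]$ by more than $\delta/2$. Therefore $\sum_tW_t\le8N+1\le9N$, and
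\begin{equation}\label{eq:random}
\frac1R\sum_{t=1}^R\E I_t\le\frac{9N}{\omega R}\le\frac1{20}.
\end{equation}
Together with Lemma~\ref{lem:cost}, this shows that with probability at least $9/10$ all estimates are accurate and the output is an $(\eps^\star,\delta,\omega,Q)$-equilibrium. In that event all thresholds used, including $\eps^\star$, lie in $[\eps/2,\eps]$. The output is then attainable by Proposition~\ref{prop:climb}(i).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{Step 1: A Search Problem on a Random Tree}

Take the complete $A$-ary tree of depth $n$, where $A\ge2$. Write $|u|$ for the depth of a node $u$, and let $h=\lceil10\log_2n\rceil$. Each internal node independently \emph{marks} one uniformly random child. We also call the edge to that child marked.

Walk from the root to $u$ with two counters $(B,r)$, initially $(0,0)$. An unmarked edge resets $r$ to $0$. A marked edge adds one to $r$; if this makes $r=h$, then $(B,r)$ is replaced by $(B+1,0)$. With $B(u),r(u)$ the final values, define
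\[
S(u)=hB(u)+r(u),\qquad g(u)=\frac12+\frac{4|u|-5S(u)}{4n}.
\]
Thus $S$ counts marked edges but forgets short runs. This will prevent a query deep in the tree from revealing much about the edges above it. The following properties are immediate.
\begin{itemize}
\item[(T1)] $g(u)\in[\frac14,\frac32]$, since $0\le S(u)\le|u|$. Also $g(\mathrm{root})=\frac12$.
\item[(T2)] The marked child $u'$ of $u$ has $g(u')=g(u)-\frac1{4n}$.
\item[(T3)] The unmarked children of $u$ share one value of $g$, which lies in $(g(u'),\,g(u')+\frac{5h}{4n}]$.
\end{itemize}
A leaf $u$ is \emph{winning} if $g(u)\le1$, that is, if $S(u)\ge2n/5$. An \emph{exact query} at $u$ returns $g(u)$. A \emph{$\beta$-query} at $u$ returns an independent random sign with mean $\beta(2-g(u))$.

\begin{lemma}\label{lem:tree}
Let $n$ exceed a sufficiently large constant, and let $1/(An^2)\le\beta\le1/4$. Put $X=A$ for exact queries and $X=An^2/(\beta h)^2$ for $\beta$-queries. An algorithm that queries a winning leaf with probability at least $1/2$ needs $\Omega(nX/h)$ queries.
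\end{lemma}

\begin{proof}
Let $I=\lfloor n/(5h)\rfloor$, $q_0=\lfloor X/1000\rfloor$ and $\zeta=nA^{-h}$. Suppose the algorithm makes $q\le IX/2000$ queries. Both $q$ and $q_0$ are at most $nX\le A^3n^7$, so the choice of $h$ gives
\begin{equation}\label{eq:zeta}
q\zeta\le8/n^2,\qquad q_0\zeta\le8/n^2,\qquad n^2\zeta\le1/A .
\end{equation}

\emph{Measuring progress.}
A node is \emph{touched} at time $t$ if it is the root or lies on the path to one of the first $t$ queried nodes. Let $\calF_t$ consist of the algorithm's random seed, the first $t$ answers, and the identity of the marked child of every touched node. Given $\calF_t$, the choices of the untouched nodes are still independent and uniform. Let $B_t$ be the largest value of $B$ at a touched node.

An edge is \emph{$t$-fresh} if its parent node is untouched at time $t$. A node $u$ is \emph{$t$-lucky} if its path contains $h$ consecutive marked $t$-fresh edges. Given $\calF_t$, a fixed $u$ is $t$-lucky with probability at most $\zeta$. Let $w$ be the last touched node on the path to $u$. After one increment of $B$ below $w$, another requires $h$ consecutive marked fresh edges. Hence
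\begin{equation}\label{eq:lucky}
u\text{ is not $t$-lucky}\quad\Longrightarrow\quad B(w)\le B(u)\le B(w)+1\le B_t+1 .
\end{equation}

\emph{Progress is slow.}
We claim that for every $t$,
\begin{equation}\label{eq:slow}
\Pr[B_{t+q_0}\ge B_t+2\mid\calF_t]\le1/5,
\end{equation}
where $B_s=B_q$ for $s>q$. Condition on $\calF_t$. Let $S^0(u)$ be the score obtained by treating all $t$-fresh edges as unmarked. Consider a null experiment in which the marks have the same distribution, but the next $q_0$ answers are computed from $S^0$. In this experiment the queries are independent of the fresh marks. So one of them is $t$-lucky with probability at most $q_0\zeta$.

Fix a node $u$. If $u$ is not $t$-lucky, then \eqref{eq:lucky} applies to both versions of the counters, so $|S(u)-S^0(u)|<2h$. If, in addition, the first and last fresh edges of its path are unmarked, then the fresh edges cause no increment of $B$ and leave $r=0$, so $S(u)=S^0(u)$. The scores also agree if the path has no fresh edge. By \eqref{eq:zeta},
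\[
\Pr[S(u)\ne S^0(u)]\le\frac2A+\zeta\le\frac3A,\qquad
\E\big(S(u)-S^0(u)\big)^2\le\frac{8h^2}A+n^2\zeta\le\frac{9h^2}A .
\]

Now compare the joint laws of the marks and the next $q_0$ queries and answers in the two experiments. For exact queries, the experiments agree until the first query with $S\ne S^0$. Their total variation distance is thus at most $3q_0/A<1/10$. For $\beta$-queries all means lie in $[0,\frac12]$. Two signs with means $\mu,\mu'$ in this range have Kullback--Leibler divergence at most $\frac43(\mu-\mu')^2$. By the chain rule, with expectations taken in the null experiment,
\[
\mathrm{KL}(\text{null}\,\|\,\text{true})\le q_0\cdot\frac43\Big(\frac{5\beta}{4n}\Big)^2\frac{9h^2}A\le\frac{19q_0}X<\frac1{50}.
\]
Pinsker's inequality again bounds the distance by $1/10$. In the true experiment, therefore, one of these queries is $t$-lucky with probability at most $1/10+q_0\zeta\le1/5$. As $B$ is nondecreasing along paths, \eqref{eq:lucky} gives \eqref{eq:slow}.

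\emph{Counting stages.}
Let $\tau_0=0$, and let $\tau_j$ be the first time $t$ with $B_t\ge B_{\tau_{j-1}}+2$. Call stage $j$ \emph{short} if $\tau_j$ is finite and $\tau_j-\tau_{j-1}\le q_0$. By \eqref{eq:slow}, each stage is short with probability at most $1/5$. By Markov's inequality, the probability that at least half of the first $I$ stages are short is at most $2/5$.

By \eqref{eq:lucky}, except with probability $q\zeta$, we have $B_{t+1}\le B_t+1$ for all $t$. A winning leaf has $B\ge2I$, so in this event querying one forces $\tau_I\le q$. A completed stage that is not short lasts more than $X/1000$ queries, so at least half of the first $I$ stages must be short. The success probability is thus at most $2/5+8/n^2<1/2$.
\end{proof}

\subsection{Step 2: Encoding the Tree in a Min-Max Problem}

Let $\kappa>0$ be a small absolute constant. We take $C_0$ large in terms of $\kappa$. For a length $\ell$ to be chosen in Step 3, put
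\[
n=\lfloor\kappa N\rfloor,\quad k=\Big\lfloor\frac1{2\omega}\Big\rfloor,\quad\rho=\sqrt{\frac bL},\quad Z=\frac{12n\delta}\eps,\quad M=1+\Big\lfloor\frac\delta{4\eps\ell}\Big\rfloor,\quad A=kM .
\]
Then $k\ge2$ and $1/k>\omega$. Our choices will satisfy $\ell\le Z/2$.

Split the children of each internal node into $k$ groups of size $M$, called \emph{rooms}. The nodes of a room $v$ are $v_0,\dots,v_{M-1}$, and $|v|$ is their depth. Give the rooms distinct integer labels $\iota(v)$.

We use three fixed $C^2$ functions. Let $\chi(t)=\max(1-t^2,0)^3$ and $\phi(t)=t\chi(t)$. Both vanish outside $[-1,1]$, and $\phi(0)=0$ and $\phi'\le1=\phi'(0)$. Let $\Psi$ be nondecreasing, with $\Psi(t)=t$ on $[-1,1]$ and $\Psi'=0$ outside $[-2,2]$. Given numbers $s_v\in[\max_ag(v_a),2]$, define
\begin{align}
\varphi_v(z)&=-3\delta|v|+\eps s_vZ\,\Psi(z/Z)-\eps\ell\sum_{a=0}^{M-1}\big(s_v-g(v_a)\big)\,\phi(z/\ell-2a),\label{eq:room}\\
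f(x,y)&=\sum_v\chi\big(x_1/\rho-2\iota(v)\big)\,\varphi_v(y_1-x_2),\qquad x,y\in\R^2.\label{eq:f}
\end{align}
We say that $(x,y)$ is \emph{at position $z$ in room $v$} if $x_1=2\rho\,\iota(v)$ and $y_1-x_2=z$. There $f=\varphi_v(z)$ and $\nabla_yf=(\varphi_v'(z),0)$.

The $a$th bump in \eqref{eq:room} has center $2a\ell\le\delta/(2\eps)$. The supports of the bumps have disjoint interiors and lie in $[-Z,Z]$. On the $a$th support $\varphi_v'\ge\eps g(v_a)$, and on the rest of $[-Z,Z]$ we have $\varphi_v'=\eps s_v$. So $\varphi_v$ is nondecreasing on $\R$, and
\begin{equation}\label{eq:dip}
\varphi_v'(2a\ell)=\eps g(v_a),\qquad\varphi_v(2a\ell)\le-3\delta|v|+\delta .
\end{equation}

The \emph{owner} $o$ of position $z\ge0$ in room $v$ is defined as follows. If $z<Z$, it is the node $v_a$ whose center is nearest to $z$, with ties broken downwards. If $z\ge Z$, it is the root. Since $\varphi_v(0)=-3\delta|v|$ and $\varphi_v(Z)\ge-3\delta n+\eps Z/4=0$, in both cases
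\begin{equation}\label{eq:owner}
\varphi_v(z)\ge-3\delta|o|,\qquad\max\{\varphi_v'(z),\eps/2\}\ge\eps g(o).
\end{equation}

At a point whose owner $o$ is an internal node, $Q$ picks one of the $k$ rooms of children of $o$ uniformly and proposes the $x$ that puts the players at position $0$ in that room. Everywhere else $Q$ proposes $\Delta=0$. The initial point is at position $0$ in a fixed room of depth one. The owners, $Q$ and the initial point do not depend on the marks.

\begin{lemma}\label{lem:encode}
Every attainable solution has an owner, and this owner is a winning leaf.
\end{lemma}

\begin{proof}
A proposal either does nothing or leads to position $0$ of a room. A move of the max-player cannot decrease the position, since $\varphi_v$ is nondecreasing. So every attainable point is at a position $z\ge0$ of some room, and has an owner $o$.

Suppose this point $(x,y)$ is an $(\eps^\star,\delta,\omega,Q)$-equilibrium with $\eps^\star\in[\eps/2,\eps]$. By (F2) and \eqref{eq:owner}, $\eps g(o)\le\eps^\star$, and hence $g(o)\le1$.

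Suppose that $o$ is internal, and let its marked child be $v'_a$, in room $v'$. With probability $1/k>\omega$, the proposal $\Delta$ leads to position $0$ of $v'$. By \eqref{eq:dip} and (T2), the slope at position $2a\ell$ of $v'$ is less than $\eps g(o)\le\eps^\star$. By (F1), no $\eps^\star$-increasing path gets past this position. Then \eqref{eq:dip} and \eqref{eq:owner} give
\[
\calL_{\eps^\star}(x+\Delta,y)\le-3\delta(|o|+1)+\delta\le f(x,y)-2\delta .
\]
So $\Delta$ is a witness with probability greater than $\omega$, a contradiction.
\end{proof}

\subsection{Step 3: Simulating the Oracles}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a function $\varphi$ of one variable \emph{tame} if
\[
|\varphi|=O(\kappa b),\qquad|\varphi'|=O(\kappa\sqrt{bL}),\qquad|\varphi''|=O(\kappa L),
\]
with constants independent of $\kappa$. The summands of \eqref{eq:f} have supports with disjoint interiors, and $\rho^2=b/L$. So if every $\varphi_v$ is tame and $\kappa$ is small enough, then $|f|\le b$ and $\|\nabla^2f\|\le L$.

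We have $6\kappa b\le\eps Z\le12\kappa b$. The first two terms of \eqref{eq:room} thus have size $O(\kappa b)$, first derivative $O(\eps)=O(\sqrt{bL/K})$, and second derivative $O(\eps/Z)=O(L/(\kappa K))$. They are tame for $K\ge C_0$. It remains to choose $\ell$ and $s_v$ so that the bumps are tame.

\emph{Exact calls.}
Take $m=1$, $s_v=\max_ag(v_a)$ and $\ell=\eps h/(\kappa nL)$. Since $h\le n$, we have $\ell/Z=O(1/(\kappa^2K))\le1/2$. By (T3), $s_v-g(v_a)\le5h/(4n)$. The bumps therefore have size $O(\eps Z)$, first derivative $O(\eps)$ and second derivative $O(\eps h/(n\ell))=O(\kappa L)$, so they are tame. Also $M\ge\kappa^2K/(8h)$.

An exact call involves at most one room $v$ and one bump $a$, and so depends only on $s_v$ and $g(v_a)$. By (T3), $s_v$ is determined by the values of $g$ at any $\min(2,M)$ nodes of $v$. Three exact queries thus simulate the call. By Lemma~\ref{lem:encode}, a final query at the owner of the output hits a winning leaf with probability at least $9/10$. By Lemma~\ref{lem:tree}, the number of calls is
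\[
\Omega\Big(\frac{nkM}h\Big)=\Omega\Big(\frac{KN}{\omega\log^2N}\Big).
\]

\emph{Sampled model.}
Take $s_v=2$, $\ell=\rho$ and $1/\beta=\lfloor\kappa\sqrt K\rfloor$. Then $\ell/Z=O(1/(\kappa\sqrt K))\le1/2$ and $M=1+\lfloor\sqrt K/(4N)\rfloor$. Moreover $4\le1/\beta\le4\kappa NM\le An^2$, as Lemma~\ref{lem:tree} requires.

Let $\xi=(\xi_u)$ be independent signs, one for each node, with $\E\xi_u=\beta(2-g(u))$. Define the component $f_\xi$ by replacing the coefficient $2-g(v_a)$ in \eqref{eq:room} with $\xi_{v_a}/\beta$. Then $\E f_\xi=f$. The law of $\xi$ has finite support and rational probabilities, so it is the uniform distribution on a finite list of components. Since $\eps/\beta\le\kappa\sqrt{bL}$ and $\ell=\rho$, the bumps of every $f_\xi$ are tame.

An evaluation of $f_\xi$ depends on at most one sign $\xi_u$, where $u$ is determined by the query point. We generate this sign by a $\beta$-query the first time it is needed for that component, and reuse it afterwards. As before, Lemmas~\ref{lem:encode} and~\ref{lem:tree} show that the number of evaluations is
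\[
\Omega\Big(\frac{n^3kM}{\beta^2h^3}\Big)=\Omega\Big(\frac{KN^3(1+\sqrt K/N)}{\omega\log^3N}\Big).\qedhere
\]
\end{proof}

\section{Conclusion and Future Directions}

We have determined, up to logarithmic factors, the oracle complexity of the equilibrium of \cite{KMSV}, for exact and stochastic oracles and with or without attainability. Our lower bounds choose $Q$ adversarially, and in the sampled model they use very many components. It remains open whether Gaussian or stochastic-gradient proposals allow faster algorithms, and how the complexity depends on $m$ when $m$ is small. The optimal complexity of the second-order equilibrium of \cite{MV} is also open.

\appendix

\section{Proof of Theorem~\ref{thm:free}}\label{app}

We first prove the upper bounds. We then prove a lower bound for each of the two terms, which suffices because a sum of two terms is at most twice their maximum.

\subsection{The Upper Bounds}

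Let $\eta=\eps/(4L)$. In this subsection an estimate is \emph{accurate} if its error is at most $\delta/8$ for a value, and at most $\eps/8=L\eta/2$ for a gradient. To \emph{descend} means to repeat $y\gets y-\eta\hat g/\|\hat g\|$ until $\|\hat g\|\le\eps/2$, where $\hat g$ estimates $\nabla_yf(x,y)$.

The algorithm descends from $(x_0,y_0)$ and then runs $R$ rounds. Each round records $(x,y)$ and draws $\Delta\sim Q_{x,y}$. If the estimate of $f(x+\Delta,y)$ is more than $\delta/2$ below that of $f(x,y)$, it sets $x\gets x+\Delta$ and descends again. The output is a uniformly random recorded point.

Suppose the estimates are accurate. A descent step lowers $f$ by at least $\frac38\eps\eta-\frac12L\eta^2=\eps^2/(16L)$, and an accepted proposal lowers it by more than $\delta/4$. As $f$ never increases, the whole run has at most $32K$ descent steps and $8N$ acceptances. It therefore uses $O(K+N/\omega)$ estimates.

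Each recorded point has $\|\nabla_yf\|\le5\eps/8$, so $\calL_\eps(x,y)=f(x,y)$ by (F1). Each witness is accepted, because $f(x+\Delta,y)\le\calL_\eps(x+\Delta,y)<f(x,y)-\delta$. The argument for \eqref{eq:random} now applies with threshold $\eps$. It bounds the failure probability by $1/20$ plus the probability of an inaccurate estimate.

For stochastic oracles, estimate values as in Lemma~\ref{lem:cost} and gradients by Proposition~\ref{prop:vr} with $\bar\eta=\eta$. A suitable $\Lambda=O(\log(KN/\omega))$ makes all estimates accurate with probability at least $19/20$. Epochs of one iteration give the minibatch bound. In the sampled model, take $p=\lceil\sqrt K\rceil$ and start a new epoch after every $p$ iterations and after every acceptance. There are $O(\sqrt K+N)$ epochs and $\mathfrak b_0=O(\Lambda K)$, so the cost is
\[
\tilde O\big(K\sqrt K+(\sqrt K+N)K+N^2R\big)=\tilde O\big(K^{3/2}+N^3/\omega\big).
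\]
Here we used $KN\le K^{3/2}+N^3$.

\subsection{The Terms $N/\omega$ and $N^3/\omega$ are Necessary}

Take $n,k,\rho,\chi$ as in Section~\ref{sec:lower}, and use the tree with $A=k$. Give the nodes distinct integer labels $\iota(u)$ and place $u$ at $2\rho\,\iota(u)\in\R$. With $H=8n\delta\le8\kappa b$, let
\[
f(x,y)=-H\sum_u\big(2-g(u)\big)\,\chi\big(x/\rho-2\iota(u)\big).
\]
In the sampled model, define components by replacing $2-g(u)$ with $4\xi_u$, where the independent signs $\xi_u$ have mean $(2-g(u))/4$. For small $\kappa$, all these functions are $b$-bounded with $L$-Lipschitz gradient. One call or evaluation is simulated by one exact query or one $\frac14$-query, respectively.

Let $u$ be the node nearest to $x$. If $u$ is internal, $Q$ proposes the location of a uniformly random child of $u$. Otherwise it proposes the location of the root.

Since $f$ does not depend on $y$, we have $\calL_\theta=f$. Also $f(x,y)\ge-H(2-g(u))$. If $u$ is internal, then by (T2) moving to its marked child lowers $f$ by at least $H/(4n)=2\delta$. So $u$ is a leaf at any solution. Comparison with the root then gives $-\frac32H\ge-H(2-g(u))-\delta$. Hence $g(u)\le\frac12+\frac1{8n}$, and $u$ is winning. Lemma~\ref{lem:tree} yields the lower bounds $\Omega(N/(\omega\log N))$ and $\Omega(N^3/(\omega\log^3N))$.

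\subsection{The Terms $K$ and $K^{3/2}$ are Necessary}\label{app:chain}

Let $f$ depend only on $y$, and let $Q$ always propose $0$. By (F2), it suffices to prove the following.

\begin{proposition}
For $K\ge C_0$, finding $y$ with $\|\nabla f(y)\|\le\eps$ with probability at least $9/10$ requires $\Omega(K/\log^2K)$ exact calls, or $\Omega(K^{3/2}/\log^4K)$ evaluations in the sampled model.
\end{proposition}

\begin{proof}
\emph{A periodic chain.}
Let $h=\lceil48\ln K\rceil$, and let $2\le T\le K$ be an integer chosen below. Split $y\in\R^{Th}$ into $T$ blocks of $h$ coordinates $y_{jl}$. Fix $25$ angles with rational sines and cosines whose pairwise distances on the circle exceed $1/5$. They exist because rational points are dense on the circle and $2\pi/25>1/5$. Draw the phases $\alpha_{jl}$ independently and uniformly from these angles.

Fix nondecreasing $C^2$ functions $\psi,\sigma:\R\to[0,1]$, where $\psi$ rises from $0$ to $1$ on $[\cos\frac1{10},\cos\frac1{20}]$ and $\sigma$ does so on $[\frac14,\frac12]$. Put
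\[
w_{jl}=\cos(y_{jl}-\alpha_{jl}),\quad W_j=\frac1h\sum_lw_{jl},\quad a_j^\pm=\frac1h\sum_l\psi(\pm w_{jl}),\quad\Gamma_j^\pm=\sigma(a_j^\pm).
\]
Set $\Gamma_0^+=1$, $\Gamma_0^-=0$ and $\Gamma_j=\Gamma_j^++\Gamma_j^-$, and define
\[
G(y)=\sum_{j=1}^T\Big[\Gamma_{j-1}^+(1+W_j)-\Gamma_{j-1}^-(1-W_j)\Big].
\]
Each summand involves at most two adjacent blocks, and its value, gradient and Hessian have norm $O(1)$. Hence $|G|=O(T)$ and $\|\nabla^2G\|=O(1)$.

Call block $j$ \emph{active} at $y$ if $\max(a_j^+,a_j^-)\ge1/4$. Block $0$ is always active. If block $j$ is inactive at $y$, then $\Gamma_j^\pm$ vanish near $y$. For fixed $y$ and a fixed sign, $\psi(\pm w_{jl})\ne0$ for at most one of the $25$ phases. By Hoeffding's inequality, a given block $j\ge1$ is active at a fixed $y$ with probability at most $2e^{-h/12}\le2K^{-4}$.

\emph{Small gradients activate the last block.}
Every summand of $G$ is nondecreasing in every $w_{jl}$, so $\partial G/\partial w_{jl}\ge\Gamma_{j-1}/h$. Suppose that
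\begin{equation}\label{eq:small}
\|\nabla G(y)\|<\sin(1/20)/h .
\end{equation}
If $\Gamma_{j-1}\ge1$, then $|\sin(y_{jl}-\alpha_{jl})|<\sin\frac1{20}$ for all $l$. This gives $a_j^++a_j^-=1$, and so $\Gamma_j\ge1$. By induction, \eqref{eq:small} implies that block $T$ is active.

\emph{The components.}
Let $\xi_{jl},\xi'_{jl}$ be independent signs with means $T^{-1}\cos\alpha_{jl}$ and $T^{-1}\sin\alpha_{jl}$. Put
\[
\tilde W_j=\frac Th\sum_l(\xi_{jl}\cos y_{jl}+\xi'_{jl}\sin y_{jl}),\qquad U_j=\Gamma_{j-1}(\tilde W_j-W_j),\qquad\Sigma_j=\sum_{i=j}^T\Gamma_i,
\]
and $G_\xi=G+\sum_{j=1}^Te^{-\Sigma_j}U_j$. Then $\E G_\xi=G$. The probabilities are rational, so this is a uniform finite sum.

We claim that $|G_\xi|=O(T)$ and $\|\nabla^2G_\xi\|=O(T)$. The functions $\Gamma_j$ and $\Sigma_j$ are nonnegative with Hessians of norm $O(1)$; for $\Sigma_j$ this is because the Hessian is block diagonal. Hence $\|\nabla\Gamma_j\|^2=O(\Gamma_j)$ and $\|\nabla\Sigma_j\|^2=O(\Sigma_j)$. Fix a unit direction, and let $\nu_j$ be the norm of its part in blocks $j-1$ and $j$. Along this direction the first two derivatives of $e^{-\Sigma_j}$ are $O(e^{-\Sigma_j/2})$, while
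\[
|U_j|=O(T\Gamma_{j-1}),\qquad|U_j'|=O\big(T\sqrt{\Gamma_{j-1}}\,\nu_j\big),\qquad|U_j''|=O(T\nu_j^2).
\]
So both $e^{-\Sigma_j}U_j$ and its second derivative are $O(T)\,(\Gamma_{j-1}e^{-\Sigma_j/2}+\nu_j^2)$. We have $\sum_j\nu_j^2\le2$. Since $\Sigma_{j-1}-\Sigma_j=\Gamma_{j-1}\le2$, we also have $\sum_j\Gamma_{j-1}e^{-\Sigma_j/2}\le e\int_0^\infty e^{-s/2}\,ds$. This proves the claim.

\emph{Activating block $T$ is slow.}
Put $q_0=0$ for exact calls to $G$, and $q_0=\lfloor T^2/(50h)\rfloor$ for evaluations of the components $G_\xi$. Consider an algorithm that makes $q\le K^2$ queries, counting its output as the last one. Let $\tau_0=0$, and let $\tau_j$ be the index of the first query at which some block $i\ge j$ is active. Call stage $j$ \emph{short} if $\tau_j\le q$ and $\tau_j-\tau_{j-1}\le q_0$.

Fix $j$. In an auxiliary run, answer all queries with $\Gamma_i^\pm$ replaced by $0$ for every $i\ge j$. Stop this run, without answering, at the $(q_0+1)$st query at which block $j-1$ is active. Until it stops, it makes the same queries as the true run up to and including query $\tau_j$. So if stage $j$ is short, some query of the auxiliary run activates a block $i\ge j$.

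For exact calls, the auxiliary queries are independent of the phases of blocks $i\ge j$. In the sampled model, the replacement gives $e^{-\Sigma_j}=1$, so the term $\Gamma_{j-1}W_j$ cancels from $G_\xi$. The phases of blocks $i\ge j$ then affect the queries only through the block-$j$ signs of at most $q_0$ components. Given the phases, these signs have Kullback--Leibler divergence at most $q_0h/T^2\le1/50$ from fair signs. By Pinsker's inequality, replacing them with fair signs changes any probability by at most $1/10$. After this change the queries are independent of those phases. In both models, then,
\[
\Pr[\text{stage $j$ is short}]\le\tfrac1{10}+2qTK^{-4}\le\tfrac15 .
\]
If $q\le T(q_0+1)/2$, then $\tau_T\le q$ forces at least $T/2$ short stages. By Markov's inequality this has probability at most $2/5$. So achieving \eqref{eq:small} with probability $9/10$ takes more than $\min\{K^2,T(q_0+1)/2\}$ queries.

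\emph{Scaling.}
Let $C$ be a large constant, let $c>0$ be small in terms of $C$, and let $\rho=\sqrt{b/L}$. In the two models take, respectively,
\[
f(y)=\frac b{CT}\,G\Big(\frac{\sqrt T\,y}\rho\Big)\ \text{ with }T=\Big\lfloor\frac{cK}{h^2}\Big\rfloor,\qquad
f_\xi(y)=\frac b{CT}\,G_\xi\Big(\frac y\rho\Big)\ \text{ with }T=\Big\lfloor\frac{c\sqrt K}h\Big\rfloor .
\]
These functions are $b$-bounded with $L$-Lipschitz gradient. The condition $\|\nabla f\|\le\eps$ gives $\|\nabla G\|\le C\sqrt{T/K}$ in the first case and $\|\nabla G\|\le CT/\sqrt K$ in the second. Both imply \eqref{eq:small}. The resulting lower bounds are $\Omega(T)=\Omega(K/h^2)$ and $\Omega(T^3/h)=\Omega(K^{3/2}/h^4)$.
\end{proof}

\end{document}
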